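# A Short Proof of Convergence for the Newton-like Inertial Dynamics for Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a maximally monotone operator on a Hilbert space, with at least one zero. Attouch and László studied an inertial system with damping $\alpha/t$, a Newton-like correction term and an error term, driven by the Yosida approximation of $A$ of index $\lambda t^2$. For $\alpha>1$, $\lambda>1/(\alpha-1)^2$ and suitably integrable errors, they proved that the trajectories converge weakly to zeros of $A$, with integral and pointwise decay estimates. We give a short, self-contained proof of their whole theorem. In logarithmic time the correction term is an integrable perturbation of a heavy ball equation with constant friction, so it can be left out of the energy. All the conclusions then follow from one linear differential inequality for a sum of two squares. The same inequality gives weak convergence and the pointwise estimates in the limiting case $\lambda=1/(\alpha-1)^2$.

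## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to2^{\mathcal H}$ is maximally monotone, and $S=A^{-1}(0)$. For $\mu>0$, we write $J_{\mu A}=(I+\mu A)^{-1}$ for the resolvent and $A_\mu=\frac1\mu(I-J_{\mu A})$ for the Yosida approximation. To approach the points of $S$, Attouch and László [4] considered the system

$$
\text{(DIN-AVD)}\qquad \ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac{d}{dt}\big(A_{\lambda(t)}(x(t))\big)+A_{\lambda(t)}(x(t))=e(t),\qquad t\ge t_0>0 .
$$

Their main result [4, Theorem 2] assumes that $S\neq\emptyset$, $\alpha>1$, $\beta\ge0$, $\lambda(t)=\lambda t^2$ with $\lambda>1/(\alpha-1)^2$, and that $t\|e(t)\|$ and $t^3\|e(t)\|^2$ are integrable. It gives the weak convergence of $x(t)$ to a point of $S$, together with estimates for the velocity, the acceleration and the Yosida term. Our purpose is to prove this theorem more simply.

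### 1.1 Inertial dynamics and Yosida regularization

The heavy ball equation $\ddot x+\gamma\dot x+B(x)=0$, where $B$ is $\mu$-cocoercive and has a zero, was analyzed by Álvarez–Attouch [1] and Attouch–Maingé [5]. Its trajectories converge weakly when $\gamma>0$ and $\mu\gamma^2>1$. The damping $\alpha/t$ comes from the model of Nesterov's method due to Su–Boyd–Candès [11]. Attouch–Peypouquet [6] combined it with a Yosida index of order $t^2$. They proved weak convergence for $\beta=0$, $\alpha>2$ and $\lambda>1/(\alpha(\alpha-2))$, and also studied external perturbations. More general coefficients were treated by Attouch–Cabot [3].

For $\beta=0$ and $e=0$, Marcavillaca–Roldán [9, Section 4] recently gave a direct energy proof of weak convergence under the condition $\lambda>1/(\alpha-1)^2$. Theirs is the argument closest to ours.

### 1.2 The Newton-like correction term

The term with coefficient $\beta$ is the operator version of the Hessian-driven damping of Attouch–Peypouquet–Redont [7]. In [4] it is built into the energy, through the corrected velocity $\dot x+\beta A_{\lambda(t)}(x)$. The derivative of the energy then involves a quadratic form with time-dependent coefficients, whose sign is found for large $t$ by expanding a discriminant. Four further arguments follow:

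- a Gronwall lemma, for boundedness and a first round of $\mathcal O$-estimates;
- a study of $\|\lambda(t)A_{\lambda(t)}(x(t))\|^4$, for the decay of the Yosida term;
- a passage through the acceleration estimate, for the decay of the velocity;
- a second-order differential inequality for $\|x(t)-z\|^2$, solved by a lemma from [6], for the convergence of the distance to $z\in S$.

The extension to splitting dynamics by Boţ–Hulett [8] uses the same energy and discriminant argument. See Tang–Dong [12] for variable coefficients and comonotone operators.

### 1.3 The correction term as a perturbation

We move the correction term to the right-hand side and keep it out of the energy. Monotonicity bounds this term by the square root of the energy times an integrable function. It can therefore be handled together with $e$, before the trajectory is known to be bounded.

What remains is a quadratic form with constant coefficients, and completing one square settles its sign for all $t\ge t_0$. The resulting inequality is linear in the energy. It gives boundedness, the integral estimates and the convergence of the energy at once. The velocity and the Yosida term then decay for one and the same reason, and no second Lyapunov function is needed.

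This treatment of the correction term is the step that we have not found in the works above. The other ingredients have precedents.

- Up to normalization, our energy is that of [4] with $\beta$ set to zero, rewritten as a sum of two squares.
- Lemma 1 b) is a version of [4, Lemma 1 (c2)]. We prove it directly from monotonicity.
- For $\beta=0$ and $e=0$, the scaled variables, an integrating factor, and the deduction of $t\dot x(t)\to0$ from the integrability of $\frac{d}{dt}\|t\dot x(t)\|^2$ all appear in [9].
- Changes of time linking constant and vanishing damping are studied in [2].
- The weak limit is identified by Opial's lemma [10], as in [4, 6].

### 1.4 Organization of the paper

Section 2 contains the one lemma on $A$ that we need, and Section 3 proves the theorem. Sections 4 and 5 are complements, on the limiting value of $\lambda$ and on convex minimization. Opial's lemma is recalled with its proof in the appendix.

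## 2 The Yosida approximation along a trajectory

From now on $\lambda(t)=\lambda t^2$ with $\lambda>0$. Given a $C^1$ curve $x:[t_0,+\infty[\to\mathcal H$, put $g(t)=A_{\lambda(t)}(x(t))$. By the definition of the resolvent,

$$
g(t)\in A\big(x(t)-\lambda(t)g(t)\big).\tag{1}
$$

**Lemma 1** *For every such curve, the following hold.*

*a) For all $z\in S$ and $t\ge t_0$, $\ \lambda(t)\|g(t)\|^2\le\langle g(t),x(t)-z\rangle$.*

*b) The function $g$ is locally Lipschitz continuous, hence differentiable almost everywhere. Wherever it is differentiable,*

$$
\lambda(t)\|\dot g(t)\|\le\|\dot x(t)\|+\dot\lambda(t)\|g(t)\| .
$$

*Proof* Monotonicity of $A$, applied to (1) and to $0\in A(z)$, gives a). Applied to (1) at two times $t$ and $\tau$, with $d=g(\tau)-g(t)$, it gives

$$
\big\langle d,\;x(\tau)-x(t)-(\lambda(\tau)-\lambda(t))g(t)-\lambda(\tau)d\big\rangle\ge0 .
$$

By the Cauchy–Schwarz inequality,

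$$
\lambda(\tau)\|g(\tau)-g(t)\|\le\|x(\tau)-x(t)\|+|\lambda(\tau)-\lambda(t)|\,\|g(t)\| .
$$

Taking $t=t_0$ shows that $g$ is locally bounded, and the same inequality then shows that it is locally Lipschitz. Divide by $|\tau-t|$ and let $\tau\to t$ to obtain b). ∎

A *trajectory* of (DIN-AVD) is a strong global solution: a $C^1$ curve whose derivative is locally absolutely continuous and which satisfies the equation almost everywhere. Pointwise statements about $\dot g$ refer to the times at which it exists.

## 3 Asymptotic convergence of the trajectories of (DIN-AVD)

**Theorem 1** *Let $A$ be maximally monotone with $S\ne\emptyset$. Suppose that*

$$
\alpha>1,\qquad\beta\in\mathbb R,\qquad\lambda(t)=\lambda t^2\ \text{ with }\ \lambda>\frac1{(\alpha-1)^2},\qquad\int_{t_0}^{+\infty}t\|e(t)\|\,dt<+\infty .
$$

*Then every trajectory $x$ of (DIN-AVD) has the following properties.*

*(i) (convergence) It is bounded and converges weakly to a point of $S$ as $t\to+\infty$.*

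*(ii) (integral estimates)*

$$
\int_{t_0}^{+\infty}t\|\dot x(t)\|^2dt<+\infty,\qquad\int_{t_0}^{+\infty}t^3\|A_{\lambda(t)}(x(t))\|^2dt<+\infty .
$$

*Moreover, $\int_{t_0}^{+\infty}t^3\|\ddot x(t)\|^2dt<+\infty$ if and only if $\int_{t_0}^{+\infty}t^3\|e(t)\|^2dt<+\infty$.*

*(iii) (pointwise estimates) As $t\to+\infty$,*

$$
\|\dot x(t)\|=o\Big(\frac1t\Big),\qquad\|A_{\lambda(t)}(x(t))\|=o\Big(\frac1{t^2}\Big),\qquad\Big\|\frac d{dt}A_{\lambda(t)}(x(t))\Big\|=o\Big(\frac1{t^3}\Big).
$$

This statement contains [4, Theorem 2]. There, $\beta\ge0$ and the integrability of $t^3\|e(t)\|^2$ are assumed throughout, and the last rate is stated as $o(1/t^{2+\eta})$ for $0<\eta<1$.

*Proof* **Change of time.** We regard all functions as functions of $s=\ln t$. A prime denotes $\frac d{ds}=t\frac d{dt}$, and the spaces $L^1$, $L^2$ refer to the measure $ds=dt/t$ on $[\ln t_0,+\infty[$. Thus $t^2\|e\|\in L^1$ and $1/t\in L^1$. Set

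$$
a=\alpha-1,\qquad v=t\dot x,\qquad w=t^2g,\qquad q=t^3\dot g .
$$

Multiply (DIN-AVD) by $t^2$ and use $v'=v+t^2\ddot x$. Almost everywhere,

$$
x'=v,\qquad v'=-av-w+r,\qquad w'=2w+q,\qquad\text{where}\quad r=t^2e-\frac\beta t\,q .\tag{2}
$$

Fix $z\in S$. In these variables Lemma 1 reads

$$
\lambda\|w\|^2\le\langle w,x-z\rangle,\qquad\qquad\|q\|\le\frac1\lambda\|v\|+2\|w\| .\tag{3}
$$

**Lyapunov analysis.** Let $p=a(x-z)+v$, so that $p'=-w+r$, and define

$$
\mathcal E=1+\|p\|^2+\|v\|^2,\qquad\qquad D=\Big(a\lambda-\frac1a\Big)\|w\|^2+\frac1a\|av+w\|^2 .
$$

The hypothesis on $\lambda$ says that $a\lambda-1/a>0$, so $D\ge0$. By (2) and the first inequality in (3),

$$
\tfrac12\mathcal E'=-a\langle w,x-z\rangle-2\langle v,w\rangle-a\|v\|^2+\langle r,p+v\rangle\le-D+2\|r\|\sqrt{\mathcal E}.\tag{4}
$$

We now bound $r$ by the energy. The first inequality in (3) gives $a\lambda\|w\|\le a\|x-z\|=\|p-v\|\le2\sqrt{\mathcal E}$. The second then gives $\|q\|\le\frac{a+4}{a\lambda}\sqrt{\mathcal E}$. Since $\mathcal E\ge1$,

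$$
\|r\|\le m\sqrt{\mathcal E},\qquad\text{where}\quad m=t^2\|e\|+\frac{a+4}{a\lambda}\,\frac{|\beta|}t\in L^1 .
$$

Inserting this in (4), we obtain

$$
\mathcal E'+2D\le4m\,\mathcal E .\tag{5}
$$

The function $\rho(s)=\exp\big(4\int_s^{+\infty}m\big)$ satisfies $\rho\ge1$ and $\rho\to1$, and (5) yields $(\rho\mathcal E)'\le-2D$. So the positive function $\rho\mathcal E$ is nonincreasing, and $D$ is integrable. With the bounds just obtained, this shows that

$$
\mathcal E\text{ has a finite limit},\qquad x,\,v,\,w,\,q\text{ are bounded},\qquad D\in L^1,\qquad r\in L^1 .\tag{6}
$$

**Estimates.** Since $D\in L^1$ and $a\lambda-1/a>0$, both $w$ and $av+w$ belong to $L^2$. Hence $v,w\in L^2$, which are the first two estimates of (ii). By (3), also $q\in L^2$. The equation gives

$$
t^2\ddot x-t^2e=-\alpha v-w-\frac\beta t\,q\in L^2 .
$$

So $t^2\ddot x\in L^2$ if and only if $t^2e\in L^2$, which completes (ii).

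The function $\|v\|^2+\|w\|^2$ is integrable. So is its derivative

$$
2\langle v,r\rangle-2\langle v,av+w\rangle+2\langle w,2w+q\rangle,
$$

because $v$ is bounded, $r\in L^1$ and $v,w,q\in L^2$. The function therefore has a limit, which must be zero. Thus $v\to0$ and $w\to0$, and then $q\to0$ by (3). This is (iii).

**The limit.** Since $\mathcal E$ converges and $v\to0$, the norm $\|p\|$ converges. Hence so does $\|x-z\|=\|p-v\|/a$, for every $z\in S$.

Suppose that $x(t_n)\rightharpoonup\bar x$ with $t_n\to+\infty$. Whenever $u\in A(y)$, monotonicity and (1) give

$$
\big\langle g(t_n)-u,\;x(t_n)-\lambda(t_n)g(t_n)-y\big\rangle\ge0 .
$$

By (iii), $g(t_n)$ and $\lambda(t_n)g(t_n)$ tend strongly to $0$. In the limit, $\langle0-u,\bar x-y\rangle\ge0$, and maximality gives $\bar x\in S$. Opial's lemma (Lemma 2) now yields (i). ∎

## 4 The limiting case

The strict inequality on $\lambda$ was needed only in the step "Estimates". For (i) and (iii), that step can be replaced as follows.

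**Theorem 2** *Keep the assumptions of Theorem 1, except that $\lambda=1/(\alpha-1)^2$. Then conclusions (i) and (iii) hold.*

*Proof* We use the same notation, and the arguments of functions are values of $s$. Now $D=\frac1a\|av+w\|^2\ge0$. So (5) and (6) still hold, and $av+w\in L^2$.

Fix $T>0$. Since $v'=r-(av+w)\in L^1+L^2$, we have $\int_s^{s+T}\|v'\|\to0$ as $s\to+\infty$. From $x'=v$ we get

$$
T\|v(s)\|\le\|x(s+T)-x(s)\|+T\int_s^{s+T}\|v'\| .
$$

Hence $\limsup\|v\|\le2\sup\|x\|/T$. Letting $T\to+\infty$ gives $v\to0$.

It follows that $\int_s^{s+T}\|w\|\le\int_s^{s+T}\big(\|av+w\|+a\|v\|\big)\to0$ for each $T>0$. By (2) and (6), $w$ is Lipschitz continuous in $s$, say with constant $L$. Therefore

$$
T\|w(s)\|\le\int_s^{s+T}\|w\|+LT^2 ,
$$

and $\limsup\|w\|\le LT$. Letting $T\to0$ gives $w\to0$, and then $q\to0$ by (3). This proves (iii). The step "The limit" uses only (6) and (iii), so (i) follows. ∎

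## 5 The convex case

For subdifferentials, we recover the rates for the values in [4, Theorem 3], now including the limiting value of $\lambda$. We write $f_\mu$ for the Moreau envelope of $f$.

**Corollary 1** *Let $A=\partial f$, where $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Under the assumptions of Theorem 1 or Theorem 2, let $x$ be a trajectory and $\xi(t)=\operatorname{prox}_{\lambda(t)f}(x(t))$. Then, as $t\to+\infty$,*

$$
\|x(t)-\xi(t)\|\to0,\qquad f(\xi(t))-\min f=o\Big(\frac1{t^2}\Big),\qquad f_{\lambda(t)}(x(t))-\min f=o\Big(\frac1{t^2}\Big).
$$

*Proof* We have $x-\xi=\lambda(t)g$ and $g\in\partial f(\xi)$. For $z\in S=\operatorname{argmin}f$,

$$
0\le f(\xi)-\min f\le\langle g,\xi-z\rangle,\qquad f_{\lambda(t)}(x)=f(\xi)+\frac{\lambda(t)}2\|g\|^2 .
$$

The claims follow because $x$ is bounded and $\|g(t)\|=o(1/t^2)$. ∎

## 6 Conclusion, perspective

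When the Yosida index is $\lambda t^2$, the Newton-like term enters the rescaled equation with the integrable weight $\beta/t$. This is why the energy for $\beta=0$ suffices, and why the condition on $\lambda$ does not involve $\beta$.

The argument does not measure the effect of $\beta$ on transient oscillations. Nor does it address the indices $\lambda t^r$, $r\neq2$, considered for subdifferentials in [4, Theorem 4]. We leave open whether the integral estimates (ii) persist when $\lambda=1/(\alpha-1)^2$.

## A Auxiliary results

**Lemma 2** (Opial [10]) *Let $S\subset\mathcal H$ be nonempty and let $x:[t_0,+\infty[\to\mathcal H$ be bounded. Suppose that, as $t\to+\infty$, $\|x(t)-z\|$ converges for every $z\in S$, and every weak sequential cluster point of $x(t)$ lies in $S$. Then $x(t)$ converges weakly to a point of $S$.*

*Proof* Since $x$ is bounded, it suffices to show that any two cluster points $z_1,z_2$ coincide. Both lie in $S$, so $\|x(t)-z_1\|^2-\|x(t)-z_2\|^2$ converges. Hence $\langle x(t),z_1-z_2\rangle$ converges. Its limit equals both $\langle z_1,z_1-z_2\rangle$ and $\langle z_2,z_1-z_2\rangle$, so $z_1=z_2$. ∎
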